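# Nonlinear Weak Sharp Minima and the Convergence of Gradient Trajectories

Claude

*Autonomous unpublished manuscript*

We study how much convergence follows from nonlinear weak sharp minimality alone, for a $C^\infty$ function on $\mathbb R^n$. If the growth is of Hölder type and the solution set has zero $(k+1)$-dimensional Hausdorff measure, the slope criterion of Ngai and Théra has a local converse outside a set of topological dimension at most $k-1$. This bound is optimal. For $k=1$ it implies that descent trajectories which cluster at the minimizer converge, although an example in $\mathbb R^3$ shows that their length can be infinite. In the plane, a gradient curve has finite length as soon as some derivative of positive order of the function is nonzero at one of its cluster points. We conclude that a gauge guarantees the convergence of gradient curves in dimension two exactly when it is not flat at $0$, and in higher dimension exactly when it is not $O(t^4)$.

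*Keywords:* Weak sharp minimum, gauge, slope, gradient trajectory, Łojasiewicz inequality, limit set.

*2020 Mathematics Subject Classification:* 49J52, 90C30, 37C10, 26E10.

## 1. Introduction

A weak sharp minimum is a lower bound for an objective function in terms of the distance to its solution set. Ngai and Théra [14], continuing work of Azé and Corvellec [2], derived such bounds from a slope inequality, for gauge functions that need not be convex. They proposed applications to the convergence of algorithms as a subject for further research. We ask how far this theory can be taken for smooth functions: to what extent the slope criterion has a converse, and which gauges force gradient trajectories to converge.

For the quadratic gauge, both questions were settled by Rebjock and Boumal [16]. For a $C^2$ function, quadratic growth is equivalent to the slope inequality and to the Łojasiewicz inequality with exponent $1/2$. Davis, Drusvyatskiy and Jiang [7] analyzed a gradient method under quartic growth, assuming that the Hessian has constant rank on the solution set. Without growth assumptions, bounded gradient curves converge for analytic or definable functions [12, 13], and when the kernel of the Hessian has dimension at most one [9]. For general $C^\infty$ functions, convergence fails already in the plane [1, 15].

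Our first aim is a converse of the slope criterion for $C^\infty$ functions with Hölder growth of any order. When the solution set has zero $(k+1)$-dimensional measure, the converse holds locally outside a set of dimension at most $k-1$ (Theorem 2.5). For $k=1$, this gives convergence of the descent trajectories that cluster at the minimizer.

Our second aim is to show that, in the plane, Łojasiewicz's theorem on the finite length of gradient curves holds for every smooth function that is not flat at a cluster point (Theorem 3.3). This identifies the gauges that guarantee convergence in dimension two.

Finally, we construct examples that mark the limits of these results. In $\mathbb R^3$, Hölder growth away from a line is compatible with convergent gradient curves of infinite length. In $\mathbb R^{k+1}$, quartic growth away from a hyperplane is compatible with limit sets of dimension $k-1$. Both of our convergence results apply at points where the Kurdyka–Łojasiewicz inequality fails.

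We write $\mathbb B(x,r)$ and $\mathbb B[x,r]$ for open and closed Euclidean balls, $\mathbb B$ for the closed unit ball, and $\mathbf d(x,A)$ for the distance to a set. Lebesgue measure is denoted by $\operatorname{vol}$ and Hausdorff measure by $\mathcal H^k$. Topological dimension is denoted by $\dim$, with $\dim\emptyset=-1$. A *gradient curve* is a solution of $\dot x=-\nabla f(x)$ on $[0,+\infty)$, and its cluster points are taken as time tends to $+\infty$. Positive constants $c,C$ may change from line to line.

## 2. Weak sharp minimizers and the slope inequality

Let $f\in C^\infty(\mathbb R^n)$, and let $\bar x$ minimize $f$ on a ball $\mathbb B[\bar x,r_0]$. Denote by $S$ the set of minimizers of $f$ on this ball, and normalize $f(\bar x)=0$. A *gauge* is a function $\beta:\mathbb R_+\to\mathbb R_+$ that vanishes exactly at $0$. Following [14], we call $\bar x$ a *$\beta$-weak sharp minimizer* if, for some $\tau>0$,
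$$\tau\beta(\mathbf d(x,S))\le f(x)\quad\text{for all $x$ near }\bar x.\tag{1}$$
Decreasing $r_0$ does not affect this property.

We call $\beta$ a *Hölder gauge* if $\beta(t)\ge ct^p$ for some $p\ge2$ and all small $t$. The standing assumption in [14] is that $\beta$ is differentiable and $\limsup_{t\to0^+}t|\beta'(t)|/\beta(t)<+\infty$. Such a gauge is Hölder, because $t^{-p}\beta(t)$ is nonincreasing near $0$ for large $p$. Under that assumption, [14, Theorem 2.3] shows that (1) follows from the *slope inequality*
$$\kappa\beta(\mathbf d(x,S))\le\|\nabla f(x)\|\,\mathbf d(x,S)\qquad(\kappa>0)\tag{2}$$
near $\bar x$. The unrestricted converse is false.

**Example 2.1.** Let $R(s)=e^{-1/s^2}\sin(1/s)$, with $R(0)=0$, and put
$$f(s,t)=\int_0^tv(v-R(s))^2\,dv=\tfrac12t^2\big(R(s)-\tfrac23t\big)^2+\tfrac1{36}t^4 .$$
The minimizers form the line $\{t=0\}$, and (1) holds with $\beta(t)=t^4$. There are $s_j\to0$ with $R'(s_j)=0\ne R(s_j)$. The points $(s_j,R(s_j))$ are critical, have positive values and tend to the origin. Thus (2) fails near the origin for every gauge, and the Kurdyka–Łojasiewicz inequality fails as well.

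After adding $k-1$ variables on which $f$ does not depend, the minimizers form a $k$-plane, and (2) fails near every point of a $(k-1)$-plane.

We shall prove that the exceptional set never has larger dimension. We use the following facts about semialgebraic sets, for which [3] is a general reference.

**Lemma 2.2.**

(i) *For a semialgebraic family of compact subsets $Y$ of a fixed ball in $\mathbb R^m$, there is $C$ such that $\operatorname{vol}((Y+\varepsilon\mathbb B)\setminus Y)\le C\varepsilon$ for all members $Y$ and all $\varepsilon\in(0,1]$.*

(ii) *Let $A\subset\mathbb R^n$ be semialgebraic with $0\in A$, and let $\mathcal T$ be its contingent cone at $0$. Then $\mathcal T$ is closed and semialgebraic, and $\mathbf d(v,t^{-1}A)\to0$ as $t\to0^+$, uniformly for $v\in\mathcal T\cap\mathbb B$. If $\dim\mathcal T\le k$, the $(n-k)$-dimensional subspaces $V$ with $V\cap\mathcal T=\{0\}$ form a nonempty open set.*

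(iii) *If $P$ is a polynomial with $P(0)=0$, then $|P(x)|\le2\|x\|\|\nabla P(x)\|$ near $0$.*

**Proof.** For (i), add to $Y$ the segments $[-\varepsilon,\varepsilon]e_i$ one at a time. The intermediate sets form semialgebraic families, so they meet each line in a bounded number of intervals. By Fubini's theorem, each addition increases the volume by $O(\varepsilon)$.

For (ii), the cone is semialgebraic by the Tarski–Seidenberg theorem. The semialgebraic function $t\mapsto\mathbf d(v,t^{-1}A)$ has a limit at $0^+$, which is zero if $v\in\mathcal T$. The convergence is uniform because these functions are $1$-Lipschitz in $v$. If $\dim\mathcal T\le k$, the trace of $\mathcal T$ on the unit sphere is compact and has dimension at most $k-1$, so it misses a generic subspace of codimension $k$.

Assertion (iii) is the Bochnak–Łojasiewicz inequality [4]. □

In the next two lemmas, $0\le k\le n-1$ is an integer and we assume that
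$$\mathcal H^{k+1}(S)=0,\qquad \tau\,\mathbf d(x,S)^p\le f(x)\ \text{ on }\mathbb B[\bar x,3\delta],\qquad 3\delta\le r_0.\tag{3}$$
Fix an integer $N>2np$. The first lemma uses Yomdin's method of piecewise Taylor approximation [18].

**Lemma 2.3.** *Let $\Pi:\mathbb R^n\to\mathbb R^{k+1}$ be a coordinate projection and let $S_\varepsilon=S\cap\mathbb B[\bar x,3\delta-\varepsilon]$. Then*
$$w(\varepsilon):=\operatorname{vol}(\Pi(S_\varepsilon)+\varepsilon\mathbb B)=O(\varepsilon^{1/2})\quad\text{as }\varepsilon\to0^+.$$

**Proof.** Put $h=\varepsilon^{1/(2n)}$, and cover $\mathbb B[\bar x,3\delta]$ by $O(\varepsilon^{-1/2})$ closed cubes $Q$ of side $h$. Let $P_Q$ be the Taylor polynomial of $f$ of degree $N$ at the center of $Q$. For small $\varepsilon$ we have $|f-P_Q|\le h^N$ on $Q$. Hence the sets
$$A_Q=\{x\in Q\cap\mathbb B[\bar x,3\delta-\varepsilon]:\ P_Q(x)\le h^N\}$$
cover $S_\varepsilon$.

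On $A_Q$ we have $f\le2h^N$. Since $h^{N/p}=o(\varepsilon)$, (3) gives $\mathbf d(\cdot,S)\le\varepsilon/2$ there. Thus every $\Pi(A_Q)$ lies in $\Pi(S_{\varepsilon/2})+(\varepsilon/2)\mathbb B$. The sets $\Pi(A_Q)$ belong to one semialgebraic family, so Lemma 2.2(i) yields
$$w(\varepsilon)\le w(\varepsilon/2)+\sum_Q\operatorname{vol}\big((\Pi(A_Q)+\varepsilon\mathbb B)\setminus\Pi(A_Q)\big)\le w(\varepsilon/2)+C\varepsilon^{1/2}.$$
Since $\Pi(S)$ is compact and has volume zero, $w(\varepsilon)\to0$. Summing the inequality over $\varepsilon,\varepsilon/2,\varepsilon/4,\dots$ proves the lemma. □

Fix a countable dense family $\mathcal V$ of $(n-k)$-dimensional subspaces of $\mathbb R^n$.

**Lemma 2.4.** *For every $a\in S\cap\mathbb B[\bar x,\delta]$ there are $V\in\mathcal V$ and an integer $j\ge1$ such that*
$$\|v\|\le j\,\mathbf d(a+v,S),\qquad f(a+v)\le4\|v\|\|\nabla f(a+v)\|\tag{4}$$
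*for all $v\in V$ with $\|v\|\le1/j$.*

**Proof.** Translate $a$ to $0$. Let $P$ be the Taylor polynomial of $f$ of degree $N$ at $0$, and put $A=\{x:P(x)\le\|x\|^N\}$. Near $0$, the set $A$ contains $S$, and $f(x)\le2\|x\|^N$ on $A$. Let $\mathcal T$ be the contingent cone of $A$ at $0$.

We claim that $\dim\mathcal T\le k$. Otherwise $\Pi(\mathcal T\cap\mathbb B)$ has positive volume for some coordinate projection $\Pi$ onto $\mathbb R^{k+1}$. Put $Y_t=\Pi((t^{-1}A)\cap2\mathbb B)$. Lemma 2.2(ii) gives $\Pi(\mathcal T\cap\mathbb B)\subset Y_t+o(1)\mathbb B$, so Lemma 2.2(i) gives $\operatorname{vol}(Y_t)\ge c$ for small $t$. By (3), every point of $A\cap2t\mathbb B$ lies within $\varepsilon=Ct^{N/p}$ of $S_\varepsilon$. Lemma 2.3 now implies
$$ct^{k+1}\le\operatorname{vol}(tY_t)\le w(\varepsilon)\le Ct^{N/(2p)}.$$
This is impossible for small $t$, because $N/(2p)>n\ge k+1$.

We can therefore choose $V\in\mathcal V$ with $V\cap\mathcal T=\{0\}$. For small $v\in V$ we then have $\mathbf d(v,S)\ge\mathbf d(v,A)\ge c\|v\|$, and hence $f(v)\ge c\|v\|^p$. Lemma 2.2(iii) and Taylor's formula give
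$$f(v)\le2\|v\|\|\nabla f(v)\|+O(\|v\|^{N+1}).$$
The last term is at most $f(v)/2$ for small $v\in V$, so (4) holds for large $j$. □

**Theorem 2.5.** *Let $\bar x$ be a $\beta$-weak sharp minimizer of $f\in C^\infty(\mathbb R^n)$, where $\beta$ is a Hölder gauge with exponent $p$. Suppose that $\mathcal H^{k+1}(S)=0$ for an integer $0\le k\le n-1$. Then there are $\delta>0$ and a compact set $\Sigma\subset S$ with*
$$\dim\Sigma\le k-1$$
*such that every point of $(S\cap\mathbb B[\bar x,\delta])\setminus\Sigma$ has a neighborhood on which, for some $C$,*
$$f(x)\le C\|\nabla f(x)\|\,\mathbf d(x,S).\tag{5}$$
*Near each such point, the slope inequality (2) holds with the same gauge $\beta$, and*
$$\|\nabla f(x)\|\ge cf(x)^{1-1/p}.\tag{6}$$

**Proof.** Choose $\delta$ and $\tau$ so that (1) and (3) hold on $\mathbb B[\bar x,3\delta]$. Let $\Sigma$ consist of the points of $S\cap\mathbb B[\bar x,\delta]$ that have no neighborhood on which an inequality (5) holds. This set is compact.

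For fixed $V$ and $j$, the points $a\in S\cap\mathbb B[\bar x,\delta]$ satisfying (4) form a compact set. Write it as a finite union of compact sets $Z$ of diameter at most $1/(2j)$. By Lemma 2.4, the countably many sets obtained in this way cover $S\cap\mathbb B[\bar x,\delta]$.

Fix one such $Z$, and let $\Pi_V$ be the orthogonal projection onto $V^\perp\cong\mathbb R^k$. By the first inequality in (4), $\Pi_V$ is injective on $Z$. It is therefore a homeomorphism from $Z$ onto its image.

Suppose that $z\in Z$ and that $\Pi_V(z)$ is interior to $\Pi_V(Z)$. Every $x$ close to $z$ can then be written as $a+v$ with $a\in Z$, $v\in V$ and $\|v\|\le1/j$. By (4), inequality (5) holds near $z$ with $C=4j$, so $z\notin\Sigma$.

It follows that $\Pi_V(Z\cap\Sigma)$ has empty interior in $\mathbb R^k$. Such a set has dimension at most $k-1$ [10, Theorem IV 3]. A countable union of compact sets of dimension at most $k-1$ also has dimension at most $k-1$ [10, Theorem III 2]. Hence $\dim\Sigma\le k-1$.

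Finally, (2) follows from (1) and (5), and (6) follows from (3) and (5). □

By a *descent trajectory* we mean either a gradient curve or a sequence satisfying, for some $\alpha>0$,
$$f(x_i)-f(x_{i+1})\ge\alpha\|x_{i+1}-x_i\|\big(\|x_{i+1}-x_i\|+\|\nabla f(x_i)\|\big).\tag{7}$$
This includes gradient descent with bounded Armijo steps. When $\nabla f$ is Lipschitz, it also includes the proximal point method with bounded parameters. We recall the classical capture argument [1, 13].

**Lemma 2.6.** *Let $b$ be a cluster point of a descent trajectory, with $f(b)=0$. If $f\ge0$ and (6) holds near $b$, then the trajectory converges to $b$.*

**Proof.** The values of $f$ decrease to $0$ along the trajectory. While the trajectory is near $b$, its length is at most a constant times the decrease of $f^{1/p}$. For curves, this follows by differentiating $f^{1/p}$. For sequences, it follows from (6), (7) and the concavity of $t^{1/p}$. A trajectory that comes sufficiently close to $b$ therefore never leaves a prescribed ball around $b$. □

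**Corollary 2.7.** *Under the assumptions of Theorem 2.5, let $\Omega$ be the set of cluster points of a descent trajectory, and suppose that $\bar x\in\Omega$. Then*
$$\dim(\Omega\cap\mathbb B[\bar x,\delta])\le\max\{k-1,0\}.$$
*If $\mathcal H^2(S)=0$, the trajectory converges to $\bar x$.*

**Proof.** Since $f=0$ on $\Omega$, the set $\Omega\cap\mathbb B[\bar x,\delta]$ lies in $S$. By Lemma 2.6, either $\Omega=\{\bar x\}$ or this set lies in $\Sigma$. This proves the bound.

If $\mathcal H^2(S)=0$, we may take $k\le1$. Then $\bar x$ has arbitrarily small open neighborhoods $U$ with $\partial U\cap\Omega=\emptyset$. In the discrete case, the steps tend to zero by (7). In either case, a trajectory that left $U$ at arbitrarily late times would have a cluster point on $\partial U$. So it eventually stays in $U$. □

## 3. Length of gradient curves in the plane

The usual way to bound the length of gradient curves is to control the maximum of $1/\|\nabla f\|$ on each level set, as D'Acunto and Kurdyka do for polynomial and definable functions [5]. We work instead with the component of the level set that the curve meets. In the plane, the variation of $1/\|\nabla f\|$ on this component is governed by the curvature of the gradient curves.

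Where $\nabla f\ne0$, put $\nu=\nabla f/\|\nabla f\|$, let $\nu^\perp$ be its rotation by a right angle, and define
$$K=\|(D\nu)\nu\|=\frac{|\langle\nabla^2f\,\nu,\nu^\perp\rangle|}{\|\nabla f\|}.$$
Put $K=0$ at critical points.

**Lemma 3.1.** *Let $f\in C^2(\mathbb R^2)$. The total length of the part of a gradient curve lying in a disc $\mathbb B(a,\delta)$ is at most*
$$\int_{\mathbb B(a,2\delta)}K\,dx+(2\pi+4)\delta.$$

**Proof.** Write $B'=\mathbb B(a,2\delta)$. A nonconstant gradient curve can be parametrized as $x(u)$, where $u$ is the value of $f$. The length to be estimated is then
$$\int_J\frac{du}{\|\nabla f(x(u))\|},\qquad J=\{u:x(u)\in\mathbb B(a,\delta)\}.$$
By Sard's theorem, the critical values of $f$ on $\overline{B'}$ form a compact null set. Remove them and the initial value from $J$, so that $J$ is open.

For $u\in J$, let $\Gamma_u$ be the component of $\{f=u\}\cap B'$ through $x(u)$. Let $\ell(u)<+\infty$ be its length, and put $M(u)=\int_{\Gamma_u}\|\nabla f\|^{-1}d\mathcal H^1$. The derivative of $1/\|\nabla f\|$ along $\Gamma_u$ has absolute value $K/\|\nabla f\|$. A function on a connected curve is at most its mean plus its total variation, so
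$$\frac1{\|\nabla f(x(u))\|}\le\int_{\Gamma_u}\frac K{\|\nabla f\|}\,d\mathcal H^1+\frac{M(u)}{\ell(u)}.\tag{8}$$
By the coarea formula, the first term on the right contributes at most $\int_{B'}K\,dx$ after integration in $u$. For the second term there are two cases.

If $\Gamma_u$ is not a Jordan curve, it is an arc whose two ends approach $\partial B'$, and $\ell(u)\ge2\delta$. By the coarea formula, these values of $u$ contribute at most $\operatorname{vol}(B')/(2\delta)=2\pi\delta$.

Otherwise $\Gamma_u$ bounds a Jordan domain $D_u\subset B'$, whose area we denote by $A(u)$. Split these values into $J_+$ and $J_-$, according as $\nabla f$ points out of or into $D_u$. Both sets are open, and on them $A$ is $C^1$ with $|A'|=M$.

If $u\in J_+$, the gradient curve enters $D_u$ at $x(u)$ and cannot meet $\Gamma_u$ again. For $u'<u$ in $J_+$, the curve $\Gamma_{u'}$ thus meets $D_u$ and misses $\Gamma_u$, so $D_{u'}\subset D_u$. Hence $A$ is monotone on the whole of $J_+$. Reversing time shows that it is also monotone on $J_-$. The isoperimetric inequality gives
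$$\int_{J_\pm}\frac M\ell\,du\le\int_{J_\pm}\frac{|A'|}{\sqrt{4\pi A}}\,du\le\sqrt{\operatorname{vol}(B')/\pi}=2\delta.$$
Adding these contributions to (8) proves the lemma. □

To estimate the integral of $K$, we use a form of Rolle's theorem for the rotation of a plane curve, as in Khovanskii and Yakovenko [11].

**Lemma 3.2.** *Let $I$ be an interval and $v\in C^{l+1}(I,\mathbb R^2)$, with $v^{(l)}$ nowhere zero. Then*
$$\int_{\{v\ne0\}}\Big\|\Big(\frac v{\|v\|}\Big)'\Big\|\le\pi l+\int_I\frac{\|v^{(l+1)}\|}{\|v^{(l)}\|}.$$

**Proof.** Put $e_\varphi=(\cos\varphi,\sin\varphi)$. By the area formula, the left side equals
$$\int_0^\pi\#\{t:\ v(t)\ne0,\ \langle v(t),e_\varphi\rangle=0\}\,d\varphi.$$
By Rolle's theorem, the integrand is at most $l$ plus the number of zeros of $\langle v^{(l)},e_\varphi\rangle$. Apply the same formula to $v^{(l)}$, and use $\|(v^{(l)}/\|v^{(l)}\|)'\|\le\|v^{(l+1)}\|/\|v^{(l)}\|$. □

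In the next theorem, $\bar x$ need not be a minimizer or an isolated critical point.

**Theorem 3.3.** *Let $m\ge1$ and $f\in C^{m+1}(\mathbb R^2)$, and suppose that $D^mf(\bar x)\ne0$. For every disc $\mathbb B(a,\delta)$ contained in a sufficiently small neighborhood of $\bar x$, the part of any gradient curve lying in that disc has length at most $8\pi m\delta$. In particular, a gradient curve with cluster point $\bar x$ has finite length and converges to $\bar x$.*

**Proof.** A nonzero homogeneous polynomial in two variables vanishes on only finitely many lines. We can thus choose orthonormal coordinates with $\partial_1^mf(\bar x)\ne0$ and $\partial_2^mf(\bar x)\ne0$. Near $\bar x$, the vectors $\partial_i^{m-1}\nabla f$ do not vanish, and for some $L$,
$$\|\partial_i^m\nabla f\|\le L\|\partial_i^{m-1}\nabla f\|\qquad(i=1,2).$$

Apply Lemma 3.2, with $l=m-1$, to $\nabla f$ on the horizontal and vertical chords of $\mathbb B(a,2\delta)$. Since $K\le\|\partial_1\nu\|+\|\partial_2\nu\|$ where $\nabla f\neq0$, Fubini's theorem gives
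$$\int_{\mathbb B(a,2\delta)}K\,dx\le8\delta\big(\pi(m-1)+4L\delta\big).$$
Lemma 3.1 yields the stated bound as soon as $32L\delta\le6\pi-4$.

A curve that clusters at $\bar x$ without converging crosses a small annulus around $\bar x$ infinitely often, which contradicts this bound. So the curve converges, and the bound applies to its tail. □

It remains to pass from growth to the existence of a nonzero derivative. For power gauges, this idea goes back to Thom [17]. The following version needs information on the gauge only along a sequence of scales.

**Lemma 3.4.** *Let $\beta$ be a gauge with $\limsup_{t\to0^+}\beta(t)/t^N=+\infty$ for an integer $N\ge1$. Let $g$ be $C^\infty$ near $0$ in a Euclidean space, with zero set $Z$. Suppose that there is a continuous function $\Delta$ with $\Delta(0)=0$ such that, near $0$,*
$$\mathbf d(\cdot,Z)\le \Delta,\qquad\tau\beta(\Delta)\le g.$$
*If $g$ and its derivatives of order less than $N$ vanish at $0$, then $g=0$ near $0$.*

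**Proof.** Let the assumptions hold on $\mathbb B[0,3\delta]$. By scaling and equivalence of norms, there is $M\ge1$ such that every polynomial $P$ of degree less than $N$ satisfies
$$\sup_{\mathbb B[v,2h]}\big(|P|+h\|\nabla P\|\big)\le M\sup_{\mathbb B[v,h]}|P|$$
for all $v$ and all $h>0$. Put $\varepsilon=1/(2M)$. Given $0<h<\delta$, call a point $v\in\mathbb B[0,\delta]$ *good* if $\Delta<\varepsilon h$ on $\mathbb B[v,h]$.

Let $P$ be the Taylor polynomial of $g$ of degree $N-1$ at $v$. Then $|g-P|\le Lh^N$ on $\mathbb B[v,2h]$, with $L$ independent of $v$ and $h$. If $v$ is good, every point of $\mathbb B[v,h]$ is within $\varepsilon h$ of a zero of $g$, so
$$\sup_{\mathbb B[v,h]}|P|\le Lh^N+\tfrac12\sup_{\mathbb B[v,h]}|P|.$$
Consequently
$$g\le(2M+1)Lh^N\quad\text{on }\mathbb B[v,2h].\tag{9}$$
Inequality (9) also holds for $v=0$, where $P=0$.

There are arbitrarily small $h$ with $\tau\beta(\varepsilon h)>(2M+1)Lh^N$. Fix one, and let $v$ be good or equal to $0$. By (9), the function $\Delta$ does not take the value $\varepsilon h$ on $\mathbb B[v,2h]$. Since $\Delta(v)<\varepsilon h$, connectedness gives $\Delta<\varepsilon h$ on this whole ball.

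Thus $0$ is good, and so is every point of $\mathbb B[0,\delta]$ within distance $h$ of a good point. All points of $\mathbb B[0,\delta]$ are therefore good. Letting $h\to0$ gives $\mathbb B[0,\delta]\subset Z$. □

We call a gauge *flat* if $\beta(t)=O(t^N)$ as $t\to0^+$ for every $N$. We say that $\beta$ *guarantees convergence in dimension $n$* if, for every $f\in C^\infty(\mathbb R^n)$, every gradient curve that clusters at a $\beta$-weak sharp minimizer converges.

**Theorem 3.5.** *A gauge guarantees convergence in dimension two if and only if it is not flat. In that case, the gradient curves in question have finite length.*

**Proof.** Suppose that $\beta$ is not flat, and apply Lemma 3.4 at $\bar x$ with $\Delta=\mathbf d(\cdot,S)$. Either $f=0$ near $\bar x$, in which case the curve is constant, or Theorem 3.3 applies.

Now let $\beta$ be flat. Since (1) is local, we may assume that $\beta$ is bounded. Put
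$$\beta_j=\sup_{(0,2^{-j}]}\beta,\qquad b_0=\beta_0,\qquad b_{j+1}=\max\{\beta_{j+1},2^{-j}b_j\}.$$
For each $N$, induction on $j\ge N$ shows that $2^{jN}b_j$ is bounded. Choose a smooth $\psi$ equal to $0$ on $(-\infty,1/8]$ and to $1$ on $[1/2,+\infty)$, with $\psi'>0$ in between. Define
$$\rho(s)=\sum_{i\ge0}b_i\psi(2^is)\qquad(s>0).$$

Let $2^{-j-1}<s\le2^{-j}$ with $j\ge2$. Then $b_j\le\rho(s)\le\sum_{i\ge j-2}b_i$. Only the terms $i=j-2$ and $i=j-1$ contribute to the derivatives of $\rho$ at $s$, and their coefficients are at most $4^jb_j$. Hence, on $(0,1/4]$ and for all $N,l\ge1$,
$$\rho\ge\beta,\qquad\rho'>0,\qquad\rho(s)=O(s^N),\qquad|\rho^{(l)}(s)|\le C_ls^{-l-2}\rho(s).\tag{10}$$

Put $\gamma(s)=\sin(1/s)$ and $\mu=\rho'\gamma'/(\rho(1+\gamma'^2))$, and define
$$f(s,y)=\rho(s)\Big(1+\tfrac12\sin\big(2\mu(s)(y-\gamma(s))\big)\Big)\qquad(s>0).$$
Extend $f$ evenly in $s$, with $f(0,y)=0$. By (10), every derivative of $\gamma$ and $\mu$ grows at most like a power of $1/s$. Thus all derivatives of $f$ tend to zero as $s\to0$, locally uniformly in $y$, and $f\in C^\infty(\mathbb R^2)$.

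The minimizers form the line $\{s=0\}$, and $f\ge\beta(|s|)/2$ near it. On the graph of $\gamma$ we have
$$\nabla f=\frac{\rho'}{1+\gamma'^2}\,(1,\gamma').$$
The gradient curve starting at $(1/4,\gamma(1/4))$ therefore follows this graph with $s\downarrow0$. Its cluster points fill $\{0\}\times[-1,1]$. □

Lemma 3.4 also has consequences in every dimension.

**Corollary 3.6.** *Let $\bar x$ be a $\beta$-weak sharp minimizer of $f\in C^\infty(\mathbb R^n)$. Every descent trajectory with cluster point $\bar x$ converges to $\bar x$ in each of the following cases:*

(i) *$\limsup_{t\to0^+}\beta(t)/t^4=+\infty$;*

(ii) *$\beta$ is a Hölder gauge and $\dim\ker\nabla^2f(\bar x)\le2$.*

**Proof.** Take $\bar x=0$ and write $x=(u,v)\in E^\perp\times E$, where $E=\ker\nabla^2f(0)$. Near $0$, the function $f$ is strongly convex in $u$, and the equation $\nabla_uf=0$ has a smooth solution $u=\xi(v)$.

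The function $g(v)=f(\xi(v),v)$ is nonnegative, and its derivatives of order at most two vanish at $0$. Nonnegativity forces those of order three to vanish too. Near $0$, the set $S$ is the graph of $\xi$ over $Z=g^{-1}(0)$. Thus $\Delta(v)=\mathbf d((\xi(v),v),S)$ satisfies the inequalities in Lemma 3.4.

If $g=0$ near $0$, strong convexity in $u$ gives $\|\nabla f\|^2\ge cf$, and Lemma 2.6 applies. In case (i) this always happens, by Lemma 3.4 with $N=4$.

In case (ii), the remaining possibility is that $g$ has a nonzero derivative at $0$. By Rolle's theorem, the lines in some fixed direction then meet $Z$ in finite sets near $0$. Hence $\mathcal H^2(S)=0$ after decreasing $r_0$, and $S$ is finite if $n=1$. Corollary 2.7 applies. □

## 4. Examples in higher dimension

Both examples of this section extend the mechanism of Example 2.1. For $q\in\{0,1\}$, put $\lambda=(q+2)/(q+1)$ and
$$F_q(t,r)=\int_0^tv^q(v-r)^2\,dv.$$
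Direct computation gives
$$\partial_tF_q=t^q(t-r)^2,\qquad\partial_rF_q=\frac{2t^{q+1}}{q+2}(\lambda r-t),\tag{11}$$
$$F_0=t\big(r-\tfrac12t\big)^2+\tfrac1{12}t^3,\qquad F_1=\tfrac12t^2\big(r-\tfrac23t\big)^2+\tfrac1{36}t^4.\tag{12}$$
The first derivative in (11) vanishes at $t=r$. This prevents a gradient curve from reducing $t$ below $r$, so the curve can approach the minimizers only by reducing $r$ as well.

**Lemma 4.1.** *Let $T,R\in C^\infty(\mathbb R^n)$ and $f=F_q(T,R)$. Let $\Lambda$ be a closed set that is invariant under the gradient flow of $f$. Suppose that $\nabla T$ and $\nabla R$ are nonzero and orthogonal on $\Lambda\cap\{0<R\le T\le\lambda R\}$. Then every solution starting in*
$$W=\Lambda\cap\{0<R<T<\lambda R\}$$
*stays in $W$, and $T$ and $R$ decrease along it. If the solution is bounded, both tend to $0$.*

**Proof.** Where the two gradients are orthogonal,
$$\dot T=-\partial_tF_q\,\|\nabla T\|^2,\qquad\dot R=-\partial_rF_q\,\|\nabla R\|^2.$$
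By (11), both derivatives are negative in $W$.

Consider a first exit from $W$. It cannot occur where $T=R=0$, since such points are equilibria. Where $T=R>0$, the derivative of $T-R$ is positive. Where $T=\lambda R>0$, the derivative of $\lambda R-T$ is positive. So no first exit is possible.

A bounded solution exists for all positive times, and its cluster points are critical. The two derivatives in (11) have no common zero with $0<r\le t\le\lambda r$. Hence $T=R=0$ at every cluster point. □

The first example shows that the convergence in Corollary 2.7 cannot be improved to finite length, even when the minimizers form a straight line. We place spiral valleys, like those in the planar examples of [6, 15], on a sequence of thin cylinders around the line.

**Theorem 4.2.** *There is $f\in C^\infty(\mathbb R^3)$ whose zero set is a line $L$ through the origin, with*
$$f(x)\ge\tfrac1{12}\mathbf d(x,L)^6\quad\text{for all }x\in\mathbb R^3,$$
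*such that all gradient curves starting in some nonempty open set converge to the origin and have infinite length.*

**Proof.** Write $x=(s,z)\in\mathbb R\times\mathbb R^2$, and let $\theta$ be the polar angle of $z$. For $j\ge1$, let $I_j=[4^{-j},2\cdot4^{-j}]$, and let $J_j$ be its middle third. Choose smooth functions on $\mathbb R$, with values in $[0,1]$, as follows:

- $\omega$ vanishes exactly on $(-\infty,0]\cup\bigcup_jI_j$;
- $a_j$ equals $1$ on $J_j$ and is supported in the interior of $I_j$;
- $b_j$ equals $1$ on $I_j$, vanishes on the other intervals $I_i$, and has compact support in $(0,+\infty)$;
- $\chi$ equals $0$ on $(-\infty,1/8]$ and $1$ on $[1/4,+\infty)$.

Put $r_j=\int_0^{4^{-j}}\omega>0$, and choose $N_j$ so large that
$$N_j\ge4\max|a_j'|,\qquad\sqrt{r_j/2}\,\big(N_j|J_j|-2\pi\big)\ge1.\tag{13}$$
Define
$$R(s,z)=\int_0^s\omega+\sum_{j\ge1}\varepsilon_j\Big(\int_0^sb_j+\frac2{N_j}\,a_j(s)\,\chi\Big(\frac{\|z\|^2}{r_j}\Big)\sin(N_js-\theta)\Big).$$
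Each term is smooth on $\mathbb R^3$ and has bounded derivatives of every order. Choose $\varepsilon_j>0$ so small that the series converges in $C^\infty$ and $2\varepsilon_j/N_j\le r_j/2$. Then $R=0$ for $s\le0$, $R>0$ for $s>0$, and $R\ge r_j/2$ for $s\in I_j$.

Let $T=\|z\|^2$ and $f=F_0(T,R)$. By (12), the function $f$ has the required growth, with $L=\{z=0\}$.

We check the hypothesis of Lemma 4.1 with $\Lambda=\mathbb R^3$. Suppose that $T\ge R>0$. If $s\in I_j$, then $\|z\|^2\ge r_j/2$, so the factor $\chi$ equals $1$ nearby. In all cases, $R$ therefore depends locally only on $(s,\theta)$, and $\nabla R$ is orthogonal to $\nabla T\ne0$. Outside the intervals $I_j$ we have $\partial_sR\ge\omega>0$. On $I_j$, (13) gives
$$\partial_sR+N_j\partial_\theta R=\varepsilon_j\Big(1+\frac2{N_j}a_j'(s)\sin(N_js-\theta)\Big)\ge\frac{\varepsilon_j}2.$$
Thus $\nabla R\ne0$.

Take any solution starting in the nonempty open set $W\cap\{s>1/2\}$. Along it, $\|z\|$ decreases, $s$ stays positive, and $\dot s<0$ whenever $s>1/2$. It is therefore bounded. Lemma 4.1 gives $T,R\to0$, so it converges to the origin.

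For each $j$, there is a time interval during which $s$ stays in $J_j$ and passes from its right endpoint to its left endpoint. Choose $\theta$ continuously on this interval and put $\varphi=N_js-\theta$. There
$$\partial_sR=\varepsilon_j(1+2\cos\varphi),\qquad\partial_\theta R=-\frac{2\varepsilon_j}{N_j}\cos\varphi,$$
and hence
$$\dot\varphi=-\varepsilon_j\,\partial_rF_0\,\Big(N_j(1+2\cos\varphi)+\frac{2\cos\varphi}{N_j\|z\|^2}\Big).$$
Since $\partial_rF_0>0$ in $W$, this derivative is positive at every odd multiple of $\pi$. So $\varphi$ decreases by at most $2\pi$ during the crossing, and $\theta$ decreases by at least $N_j|J_j|-2\pi$.

As $\|z\|^2\ge r_j/2$, (13) shows that the crossing has length at least $1$. The crossings for different $j$ are disjoint, so the total length is infinite. □

The second example shows that the dimension bound in Corollary 2.7 is attained for every $k\ge2$. As in Theorem 3.5, we realize a prescribed graph as a gradient curve. A device of this kind also appears in [8, Lemma 6.11].

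**Theorem 4.3.** *Let $k\ge2$, and let $\Omega\subset\mathbb R^{k-1}$ be nonempty, compact and connected. There is $f\in C^\infty(\mathbb R^{k+1})$ whose zero set is a hyperplane $H$, with $f\ge\frac1{36}\mathbf d(\cdot,H)^4$, and which has a bounded gradient curve whose cluster points form an isometric copy of $\Omega$ in $H$.*

**Proof.** Choose a bounded smooth curve $\gamma:(0,+\infty)\to\mathbb R^{k-1}$ whose cluster set as $s\to0^+$ is $\Omega$. For instance, on $[1/(j+1),1/j]$ let it visit a finite $1/j$-net of $\Omega$, while staying in the connected open $1/j$-neighborhood of $\Omega$.

Choose a smooth $\eta>0$ on $(0,+\infty)$ such that $\eta(1+\|\gamma'\|^2)$, $\eta\gamma'$ and $\eta\langle\gamma',\gamma\rangle$ extend by zero to smooth functions on $\mathbb R$. It suffices to sum a partition of unity with compact supports, using sufficiently small positive coefficients.

In coordinates $(s,y,t)\in\mathbb R\times\mathbb R^{k-1}\times\mathbb R$, put $T=t$ and
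$$R=\int_0^s\eta\,(1+\|\gamma'\|^2)+\eta(s)\langle\gamma'(s),y-\gamma(s)\rangle\qquad(s>0),$$
with $R=0$ for $s\le0$. Then $f=F_1(T,R)$ is smooth. By (12), it has the required growth, with $H=\{t=0\}$.

On the surface $\{s>0,\ y=\gamma(s)\}$ we have $\nabla R=\eta\,(1,\gamma',0)$ and $\nabla T=(0,0,1)$. These vectors are nonzero, orthogonal and tangent to the surface. The union $\Lambda$ of this surface with $\{s\le0\}$ is closed and invariant, so Lemma 4.1 applies.

On the surface, $R$ is a strictly increasing function of $s$ that tends to $0$ with $s$. A solution starting in $W$ is therefore bounded and satisfies $s\downarrow0$, $t\downarrow0$ and $y=\gamma(s)$. Its set of cluster points is $\{0\}\times\Omega\times\{0\}$. □

Taking $\Omega=[0,1]^{k-1}$ gives equality in Corollary 2.7. Taking also $k=n-1$, and using Corollary 3.6(i), we obtain the counterpart of Theorem 3.5.

**Corollary 4.4.** *A gauge $\beta$ guarantees convergence in dimension $n\ge3$ if and only if $\limsup_{t\to0^+}\beta(t)/t^4=+\infty$.*

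## 5. Concluding remarks and perspectives

For $C^\infty$ functions, every gauge satisfying the standing assumption of [14] gives finite length in the plane. In any dimension, it gives convergence when the solution set has zero two-dimensional measure. Theorems 4.2 and 4.3 show that the first conclusion does not extend to a line of minimizers in $\mathbb R^3$, and that the second does not extend to a plane of minimizers.

Our length estimate and the examples of Theorems 3.5, 4.2 and 4.3 concern continuous time. We do not know whether Theorem 3.3 has an analogue for all sequences satisfying (7), or whether the exponent $6$ in Theorem 4.2 can be lowered.

## References

[1] P.-A. Absil, R. Mahony, B. Andrews: *Convergence of the iterates of descent methods for analytic cost functions*, SIAM J. Optim. 16/2 (2005) 531–547.

[2] D. Azé, J.-N. Corvellec: *Nonlinear error bounds via a change of function*, J. Optim. Theory Appl. 172 (2017) 9–32.

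[3] J. Bochnak, M. Coste, M.-F. Roy: *Real Algebraic Geometry*, Springer, Berlin (1998).

[4] J. Bochnak, S. Łojasiewicz: *A converse of the Kuiper–Kuo theorem*, in: *Proceedings of Liverpool Singularities Symposium I*, Lecture Notes in Mathematics 192, Springer, Berlin (1971) 254–261.

[5] D. D'Acunto, K. Kurdyka: *Bounding the length of gradient trajectories*, Ann. Polon. Math. 127 (2021) 13–50.

[6] A. Daniilidis, O. Ley, S. Sabourau: *Asymptotic behaviour of self-contracted planar curves and gradient orbits of convex functions*, J. Math. Pures Appl. 94 (2010) 183–199.

[7] D. Davis, D. Drusvyatskiy, L. Jiang: *Gradient descent with adaptive stepsize converges (nearly) linearly under fourth-order growth*, arXiv:2409.19791 (2024).

[8] T. Do, A. Jentzen, B. Kuckuck: *On the gradient conjecture at infinity: Finite spherical length for gradient trajectories of definable potentials*, arXiv:2610.29211 (2026).

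[9] J. K. Hale, G. Raugel: *Convergence in gradient-like systems with applications to PDE*, Z. Angew. Math. Phys. 43 (1992) 63–124.

[10] W. Hurewicz, H. Wallman: *Dimension Theory*, Princeton University Press, Princeton (1941).

[11] A. Khovanskii, S. Yakovenko: *Generalized Rolle theorem in $\mathbb R^n$ and $\mathbb C$*, J. Dynam. Control Systems 2 (1996) 103–123.

[12] K. Kurdyka: *On gradients of functions definable in o-minimal structures*, Ann. Inst. Fourier 48/3 (1998) 769–783.

[13] S. Łojasiewicz: *Sur les trajectoires du gradient d'une fonction analytique*, in: *Seminari di Geometria 1982–1983*, Università di Bologna (1984) 115–117.

[14] H. V. Ngai, M. Théra: *Nonlinear sharp minimum and the stability of a local minimum on metric spaces*, J. Convex Anal. 31/4 (2024) 1213–1226.

[15] J. Palis, W. de Melo: *Geometric Theory of Dynamical Systems*, Springer, New York (1982).

[16] Q. Rebjock, N. Boumal: *Fast convergence to non-isolated minima: four equivalent conditions for $C^2$ functions*, Math. Program. (2025), arXiv:2303.00096.

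[17] R. Thom: *On some ideals of differentiable functions*, J. Math. Soc. Japan 19 (1967) 255–259.

[18] Y. Yomdin: *The geometry of critical and near-critical values of differentiable mappings*, Math. Ann. 264 (1983) 495–515.
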